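# Feature screening for left-truncated and right-censored survival data without onset dates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Biased sampling; Forward recurrence time; Laplace transform; Minimax rate; Sure screening property; Ultrahigh-dimensionality

## Abstract

Corrections for left-truncation use the time from onset to recruitment, which many prevalent cohorts cannot record. We determine what model-free screening can achieve from follow-up times alone, when the truncation time is independent of the lifetime and the covariates. The answer depends on the complex zeros of the Laplace transform of the truncation distribution $H$. Let the origin be in the support of $H$. The lifetime and the residual lifetime have the same informative covariates, in every population with conditional tails $O(e^{-\lambda t})$, if and only if no zero has real part at least $\lambda$.

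Next let the $p$ covariates be bounded, the lifetime density be $O(e^{-\lambda t})$, censoring be independent with tail at least of order $e^{-\gamma t}$, and $H$ satisfy a regularity condition of order $d>1/2$. For $p\ge n$ and $\log p=o(n)$, the smallest concordance signal that can be screened is

$$
(\log p/n)^{\min\{1/(2d+1),\ (\lambda-\sigma)_+/(\lambda+\gamma)\}+o(1)},
$$

where $\sigma$ is the supremum of the real parts of the zeros. A single rank-based scan attains this threshold without knowing $H$, $\lambda$ or $\gamma$. For monotone effects, bounded truncation times, and sufficient early entry and follow-up, it attains the complete-data threshold $(\log p/n)^{1/2}$.

## 1. Introduction

Left-truncated and right-censored (LTRC) data arise when subjects are recruited some time after the onset of a disease and are then followed until failure or dropout. Long survivors are overrepresented, and many methods correct for this. Examples are the regression models of Wang et al. (1993), the debiased estimators of Morenz et al. (2024), and the weighted concordance index (C-index) of Hartman et al. (2023).

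When covariates far outnumber subjects, an analysis usually starts with feature screening (Fan and Lv, 2008). Procedures for right-censored outcomes include those of Gorst-Rasmussen and Scheike (2013) and Chen et al. (2026). For LTRC data, Chen (2024) derived a screening statistic from the weighted C-index and argued that procedures which disregard truncation are unreliable. Both the comparable pairs and the weights in that statistic require each subject's onset date.

That date is often unknown. The initiation of a tumor is not observed, and the date of an infection frequently is not. One can then only start the clock at recruitment. Brookmeyer and Gail (1987) described the resulting distortion of relative risks under proportional hazards. Bacchetti and Jewell (1991) estimated an incubation distribution using outside information on infection times. Under stationary incidence, the residual lifetime has a density proportional to the survivor function. This leads to monotone density estimation (Denby and Vardi, 1986) and to tractable accelerated failure time models (Roy et al., 2019).

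To our knowledge, these works and their successors leave two questions open. Without stationarity or a regression model, does the follow-up clock reveal the same covariates as the disease clock? If so, how strong must a covariate be in order to be found? We answer both for independent truncation, under the conditions stated in Section 3.

1. For exponentially bounded tails, the active set is always preserved exactly when the Laplace transform of the truncation distribution has no zero in a specified half-plane (Theorem 3.1).
2. For a regular truncation distribution, we find the minimax screening exponent for the concordance signal of Chen (2024). There is a deconvolution regime, a regime governed by the rightmost zero, and a regime where screening is impossible. One procedure is optimal throughout (Theorem 3.2).
3. If that distribution is known, all the signals can be estimated at the same rate, and no faster (Theorem 3.3).
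4. With bounded truncation times, early entry and long enough follow-up, monotone effects can be screened at the complete-data rate (Theorem 3.4).

The exponent $1/(2d+1)$ is familiar from deconvolution (Fan, 1991). In that literature, zeros on the imaginary axis are known to interact with tail decay (Meister, 2008; Belomestny and Goldenshluger, 2021). Our problem differs because truncation removes all negative values of the lifetime minus the truncation time. Zeros off the axis then matter, and their location enters the exponent. The analytic tools are classical: the theorem of Nyman (1950), the Wiener–Pitt theorem, and the structure theory of Volterra resolvents (Gripenberg et al., 1990). The procedure applies a standardized scan (Siegmund and Venkatraman, 1995) to inverse-regression partial sums of the kind used by Zhu et al. (2011).

Section 2 describes the data and the signal. Section 3 states the results and Section 4 proves them. Section 5 works out examples, and Section 6 discusses limitations. Technical lemmas are collected in the Appendix.

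## 2. Preliminary

### 2.1. Data structure

For a member of the population, let $\widetilde T>0$ be the lifetime from onset, with survivor function $S$. Let $\widetilde A\ge0$ be the truncation time, with distribution $H$, and let $\widetilde{\mathbf X}=(\widetilde X_{(1)},\dots,\widetilde X_{(p)})^\top$ be the covariates. The subject is recruited if $\widetilde T>\widetilde A$, an event of probability $\alpha>0$. We write $(A,T,\mathbf X)$ for the variables of a recruited subject.

The residual lifetime is $R=T-A$, with survivor function $S_R$. The residual censoring time is $C\in(0,\infty]$, and $S_C(v)=P(C\ge v)$. We observe $n$ independent copies of

$$
(V,\Delta,\mathbf X),\qquad V=\min(R,C),\quad \Delta=\mathbb I(R\le C).
$$

The truncation time $A$ is **not** observed. We assume throughout:

(A1) $\widetilde A$ is independent of $(\widetilde T,\widetilde{\mathbf X})$;

(A2) $C$ is independent of $(A,T,\mathbf X)$.

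These are also the assumptions behind the pooled weights in Chen (2024).

Let $\mathcal M_s$ be the convolution algebra of complex measures $\nu$ on $[0,\infty)$ with $\int e^{-sa}|\nu|(da)<\infty$. Functions are identified with the measures of which they are densities. Put

$$
\mathcal L_\nu(z)=\int e^{-za}\nu(da),\qquad (\nu\star D)(v)=\int D(v+a)\,\nu(da).
$$

If $\nu_1,\nu_2\in\mathcal M_\lambda$ and $e^{\lambda t}D(t)$ is bounded, Fubini's theorem gives $(\nu_1*\nu_2)\star D=\nu_1\star(\nu_2\star D)$. With $M_k(t)=E\{\widetilde X_{(k)}\mathbb I(\widetilde T>t)\}$, assumption (A1) yields

$$
S_R=\alpha^{-1}H\star S,\qquad E\{X_{(k)}\mathbb I(R>v)\}=\alpha^{-1}(H\star M_k)(v),\quad v\ge0. \tag{1}
$$

### 2.2. Overview of the concordance signal

Fix $0\le\tau_{\rm A}<\tau_{\rm C}<\infty$. In terms of two independent members of the population, the statistic of Chen (2024) targets

$$
\rho_k=E\big(\widetilde X_{1,(k)}-\widetilde X_{2,(k)}\,\big|\,\tau_{\rm A}<\widetilde T_1<\widetilde T_2,\ \widetilde T_1<\tau_{\rm C}\big).
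$$

This signal is defined on the unobserved disease clock. For continuous $S$,

$$
\rho_k=\frac{2\,\ell_S(M_k)}{S^2(\tau_{\rm A})-S^2(\tau_{\rm C})}, \tag{2}
$$

where

$$
\ell_S(M)=\int_{\tau_{\rm A}}^{\tau_{\rm C}}(M\,dS-S\,dM)
=(SM)(\tau_{\rm A})-(SM)(\tau_{\rm C})+2\int_{\tau_{\rm A}}^{\tau_{\rm C}}M\,dS. \tag{3}
$$

In particular, $\ell_S(S)=0$ and $|\ell_S(M)|\le4\sup_{t\le\tau_{\rm C}}|M(t)|$.

We call covariate $k$ *null* if $E(\widetilde X_{(k)}\mid\widetilde T)$ is constant. A null covariate has $\rho_k=0$. A screening rule *succeeds at level $r$* if it retains every $k$ with $|\rho_k|\ge r$ and at most $\sqrt p$ null covariates.

## 3. Main results

### 3.1. Identification of the active set

Call $J\subset\{1,\dots,p\}$ *sufficient for $\widetilde T$* if $\widetilde T$ and $\widetilde{\mathbf X}$ are independent given $\widetilde{\mathbf X}_J$. The active set is the smallest sufficient set, when there is one. Sufficiency for $R$ is defined in the same way within the recruited cohort. The data identify the law of $(R,\mathbf X)$ whenever $S_C$ is everywhere positive.

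**Theorem 3.1.** *Let $\lambda>0$, and let $H$ be any distribution whose support contains $0$. The following statements are equivalent.*

*(i) In every population with $P(\widetilde T>t\mid\widetilde{\mathbf X}=\mathbf x)=O(e^{-\lambda t})$ for each $\mathbf x$, the sets sufficient for $\widetilde T$ are exactly the sets sufficient for $R$.*

*(ii) $\mathcal L_H(z)\ne0$ whenever $\operatorname{Re}z\ge\lambda$.*

*If (ii) fails, there is such a population, with binary covariates, in which $\rho_1\neq0$ and $\mathbf X$ is independent of $R$.*

### 3.2. Feature screening via follow-up times

From now on the covariates are scaled to lie in $[-1,1]$, $p\ge n\ge3$, and

$$
\delta=\log p/n .
$$

Let $\mathcal B$ consist of the events $\{V\in I\}$ and $\{\Delta=1,V\in I\}$, where $I$ ranges over all intervals. Write $i\in B$ if subject $i$ satisfies $B$, and let $N_B$ be the number of such subjects. With $\overline X_{(k)}$ the sample mean, define

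$$
\widehat\theta_k=\max_{B\in\mathcal B:\,N_B\ge1}\frac1{\sqrt{N_B}}\Big|\sum_{i\in B}\big(X_{i,(k)}-\overline X_{(k)}\big)\Big|,
\qquad
\widehat{\mathcal I}=\big\{k:\widehat\theta_k>3\sqrt{\log p}\big\}. \tag{4}
$$

This rule uses the follow-up times only through their ranks. It estimates neither $H$ nor $S_C$, and it can be computed from partial sums in $O(n^2p)$ operations.

### 3.3. Sure screening property and its optimality

Fix $\lambda>0$, $\gamma\ge0$ and $L\ge\max\{2\lambda,\ (e^{-\lambda\tau_{\rm A}}-e^{-\lambda\tau_{\rm C}})^{-1}\}$. We use the following conditions.

(C1) $|\widetilde X_{(k)}|\le1$ for all $k$, $S$ is continuous, and $P(\tau_{\rm A}<\widetilde T<\tau_{\rm C})\ge1/L$.

(C2) $\widetilde T$ has a density $f(t)\le Le^{-\lambda t}$, and $S_C(v)\ge e^{-\gamma v}/L$.

(C3) There are $d>1/2$, $s_0\le0$ with $s_0<(\lambda-\gamma)/2$, and $b>-s_0$ such that

$$
\mathcal L_H(z)=(z+b)^{-d}\mathcal L_\mu(z),
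$$

where $\mu\in\mathcal M_{s_0}$ has an atom at $0$ and no singular continuous part.

Condition (C3) says that $H([0,a])$ is of order $a^d$ near the origin and that $H$ is no rougher elsewhere. For example, let $H$ have a piecewise absolutely continuous density $h$ of bounded variation, with $h(0+)>0$. Extend $h$ by zero to the negative axis. Then (C3) holds with $d=1$ and $\mu=dh+bh\,da$, provided that $\gamma<\lambda$ or $h$ has bounded support.

In this subsection, a *zero* is a zero of $\mathcal L_H$ in $\operatorname{Re}z>s_0$. Let $\sigma$ be the supremum of the real parts of the zeros, with $\sigma=-\infty$ if there are none. Put

$$
\beta=\frac1{2d+1},\qquad \kappa=\frac{\lambda-\sigma}{\lambda+\gamma}.
$$

We say that the *leading zeros are isolated* if, for some $s<\sigma$, only finitely many zeros have real part above $s$. We then let $q$ be the largest multiplicity of a zero with real part $\sigma$. By the Riemann–Lebesgue lemma, this case applies whenever there is a zero and $\mu$ has no atom outside the origin.

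Let $\mathcal P$ be the class of laws with the given $H$ that satisfy (A1), (A2), (C1) and (C2). The *screening threshold* $r^*$ is the infimum of the levels at which some rule succeeds with probability at least $1/2$ under every law in $\mathcal P$. The rule is allowed to use $H$. Below, $K$ and $c$ are positive constants that may depend on the fixed quantities above, but not on $n$, $p$ or the law in $\mathcal P$.

**Theorem 3.2.** *Suppose that (C3) holds and $\delta$ is sufficiently small.*

*(a) The sure screening property: Let $\sigma<\lambda$, and put*

$$
r=\begin{cases}
\delta^{\beta}, & \text{if }\kappa>\beta,\\
\delta^{\kappa}\log^{q-1}(1/\delta), & \text{if }\kappa\le\beta\text{ and the leading zeros are isolated},\\
\delta^{\kappa-\varepsilon}, & \text{otherwise, for any fixed }\varepsilon\in(0,\kappa).
\end{cases} \tag{5}
$$

*Under every law in $\mathcal P$, with probability at least $1-10/p$, the set $\widehat{\mathcal I}$ contains every $k$ with $|\rho_k|\ge Kr$ and no null covariate.*

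*(b) The lower bound: Let $\underline r$ be any of the following:*

- *$\delta^\beta$;*
- *$\delta^{(\lambda-x)/(\lambda+\gamma)}\log^{j-1}(1/\delta)$, if a zero of multiplicity $j$ has real part $x<\lambda$;*
- *$1$, if a zero has real part at least $\lambda$.*

*For every rule, there is a law in $\mathcal P$ under which the rule succeeds at level $c\underline r$ with probability at most $2p^{-1/8}$.*

*(c) The threshold: As $\delta\to0$,*

$$
r^*=\delta^{\min(\beta,\,\kappa_+)+o(1)}.
$$

*Moreover, $r^*\asymp r$ in the first two cases of (5), and $r^*\asymp1$ if a zero has real part at least $\lambda$.*

The exponent $\kappa$ has a simple explanation. A zero $z$ with real part $\sigma$ makes an effect of the form $M_k(t)=\rho\operatorname{Re}e^{-zt}$ invisible on the follow-up clock. The effect must end when $\rho e^{-\sigma t}$ reaches the available mass $e^{-\lambda t}$, and only its ending can be detected. This requires about $\log p$ subjects still under observation at that time, that is, $ne^{-(\lambda+\gamma)t}\gtrsim\log p$. Eliminating $t$ gives $\rho\gtrsim\delta^\kappa$.

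When $H$ is unrestricted, the value of $\rho_k$ is in general not identified: the same data arise without truncation from the lifetime $R$. When $H$ is known, for instance from incidence records, the values can be recovered.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2(a), there are estimators, which use $H$, $\lambda$, $\gamma$ and $L$, such that under every law in $\mathcal P$, with probability at least $1-1/p$,*

$$
\max_{k\le p}|\widehat\rho_k-\rho_k|+\sup_{t\le\tau_{\rm C}}|\widehat S(t)-S(t)|\le Kr .
$$

*For $\underline r$ as in Theorem 3.2(b), no estimator achieves $\max_k|\widehat\rho_k-\rho_k|<c\underline r$ with probability above $2p^{-1/8}$ under every law in $\mathcal P$.*

The last result concerns bounded truncation times and uses neither (C2) nor (C3). Call the effect of covariate $k$ *monotone* if $m_k(t)=E(\widetilde X_{(k)}\mid\widetilde T>t)$ is monotone in $t$. This holds if the hazard given $\widetilde X_{(k)}=x$ is increasing in $x$ at all times, or decreasing in $x$ at all times.

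**Theorem 3.4.** *Let $H$ be supported on a bounded interval $[0,\eta]$.*

*(a) General effects: If $H$ is not a point mass and $C$ is bounded, there is a population in which $\rho_1\ne0$ and $\mathbf X$ is independent of $(V,\Delta)$.*

*(b) Monotone effects: Suppose that (C1) holds, $P(A\le\tau_{\rm A})\ge1/L$, $P\{V>\max(\eta,\tau_{\rm C})\}\ge1/L$, and $\delta\le1$. With probability at least $1-10/p$, the set $\widehat{\mathcal I}$ contains no null covariate and contains every covariate with a monotone effect and $|\rho_k|\ge K\sqrt\delta$. Here $K$ depends only on $L$. The order $\sqrt\delta$ cannot be improved even if $A$ and $T$ are observed.*

## 4. Proofs of the main results

### 4.1. Proof of Theorem 3.1

Assume (ii). Let $S_1$ and $S_2$ be survivor functions of positive lifetimes, both $O(e^{-\lambda t})$. Since $0$ is in the support of $H$, the numbers $\alpha_j=(H\star S_j)(0)$ are positive. Suppose that $S_1$ and $S_2$ give the same residual distribution. Then $D=S_1/\alpha_1-S_2/\alpha_2$ satisfies $H\star D=0$ on $[0,\infty)$.

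Put $\phi(t)=e^{\lambda t}D(t)$ and $w(a)=e^{-\lambda a}H([0,a])$. The function $\phi$ is bounded, and $\mathcal L_w(z)=\mathcal L_H(z+\lambda)/(z+\lambda)$ has no zero in $\operatorname{Re}z\ge0$. Also,

$$
(w\star\phi)(v)=e^{\lambda v}\int_v^\infty(H\star D)(u)\,du=0 .
$$

Lemma A.1 and right-continuity give $D\equiv0$. Evaluating at $0$ gives $\alpha_1=\alpha_2$, and hence $S_1=S_2$.

The Borel map from lifetime distributions to residual distributions is thus injective on this class. Its inverse is Borel by the Lusin–Souslin theorem. By (A1), it sends the law of $\widetilde T$ given $\widetilde{\mathbf X}=\mathbf x$ to the law of $R$ given $\mathbf X=\mathbf x$. The laws of $\widetilde{\mathbf X}$ and $\mathbf X$ have the same null sets, because the recruitment probability is positive at every $\mathbf x$. So one conditional law is almost surely a function of $\mathbf x_J$ if and only if the other is. This proves (i).

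Conversely, let $\mathcal L_H(z)=0$ with $\operatorname{Re}z\ge\lambda$. Take $S$ and $\zeta$ from Lemma A.5(i), and put $M(t)=c_0\operatorname{Re}(\zeta e^{-zt})$. For small $c_0>0$ we have $|M'|\le f$. Also $H\star M=0$ and $\ell_S(M)=c_0$. Under the law $P_1$ of Lemma A.5(ii), therefore, $\rho_1\ne0$, while by (1) the covariates are fair signs independent of $R$. The empty set is sufficient for $R$ but not for $\widetilde T$. □

### 4.2. Proof of Theorem 3.2(a)

We first show that a discarded covariate has a small effect on the follow-up clock. We then transfer this bound to the disease clock.

**Examine the scan.** If $k$ is null, then given all the pairs $(V_i,\Delta_i)$, the $X_{i,(k)}$ are independent with a common mean. The sum in (4) equals $\sum_i\{\mathbb I(i\in B)-N_B/n\}X_{i,(k)}$. Its coefficients sum to zero, and their squares sum to at most $N_B$. By Hoeffding's inequality, its modulus exceeds $3\sqrt{N_B\log p}$ with probability at most $2p^{-9/2}$. There are at most $2n^2$ distinct nonempty blocks. So the probability of retaining any null covariate is at most $4/p$.

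Put $e_k=E(X_{(k)})$ and $\nu_k(B)=E\{(X_{(k)}-e_k)\mathbb I_B\}$. We claim that there is an absolute constant $K_0\ge2$ such that, with probability at least $1-6/p$, every $k\notin\widehat{\mathcal I}$ satisfies

$$
|\nu_k(B)|\le K_0\sqrt{\delta P(B)}\qquad\text{for all }B\in\mathcal B. \tag{6}
$$

Suppose that (6) fails for $k$, and fix one nonrandom $B$ at which it fails. Since $|\nu_k(B)|\le2P(B)$, we have $P(B)>\delta$. By Bernstein's inequality, there is an absolute constant $K_1$ such that, with probability at least $1-6p^{-2}$,

$$
\Big|\frac1n\sum_{i\in B}(X_{i,(k)}-e_k)-\nu_k(B)\Big|\le K_1\sqrt{\delta P(B)},\qquad
\frac{N_B}n\le K_1P(B),\qquad
|\overline X_{(k)}-e_k|\le K_1\sqrt\delta .
$$

The modulus of the sum in (4) then exceeds $n(K_0-K_1-K_1^2)\sqrt{\delta P(B)}$. For large $K_0$ this is at least $3\sqrt{N_B\log p}$, so $k$ is retained. A union bound over $k$ proves the claim.

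This step used only (A1), (A2) and the bound on the covariates. It remains to show that (6) implies $|\rho_k|\le Kr$.

**Remove the censoring.** By (C3), $\mathcal L_H(x)\sim\mu(\{0\})x^{-d}$ as $x\to\infty$, so $0$ is in the support of $H$. Since $f\le L$, it follows that $\alpha\ge H([0,1/(2L)])/2>0$. Thus $R$ has a density $f_R(v)\le Ke^{-\lambda v}$.

Let $D=(M_k-e_kS)/\alpha$ and $G=H\star D$. Then $D$ is absolutely continuous and

$$
|D(t)|+|D'(t)|\le Ke^{-\lambda t}. \tag{7}
$$

By (1), $G(v)=E\{(X_{(k)}-e_k)\mathbb I(R>v)\}$. We claim that, for $v\ge0$ and $0\le a\le1$,

$$
|G(v)|\le K\sqrt\delta\,e^{(\gamma-\lambda)v/2},\qquad
|G(v+a)-G(v)|\le K\sqrt{\delta a}\,e^{(\gamma-\lambda)v/2}. \tag{8}
$$

For the first bound, apply (6) to $B=\{V\ge v\}$. Here $\nu_k(B)=S_C(v)G(v)$ and $P(B)=S_C(v)S_R(v)$.

For the second, let $I=[v,v+a]$ and $\Gamma(du)=-S_C(u)G'(u)\,du$. For $y>0$, the set $I_y=\{u\in I:S_C(u)<1/y\}$ is an interval. The event $B=\{\Delta=1,V\in I_y\}$ has $\nu_k(B)=\Gamma(I_y)$ and $P(B)\le Kae^{-\lambda v}/y$. Now apply (6) and Lemma A.4 with $w=S_C$.

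The rest of the proof establishes the following deterministic statement, which is used again in Section 4.4:

$$
\text{if $D$ and $G=H\star D$ satisfy (7) and (8), then }\ \sup_{t\le\tau_{\rm C}}|D(t)|\le Kr. \tag{9}
$$

Since $\ell_S(M_k)=\alpha\,\ell_S(D)$, statement (9), together with (2) and (C1), gives $|\rho_k|\le Kr$.

**Remove the factor $(z+b)^{-d}$.** Define

$$
v_*=\frac{\log(1/\delta)}{\lambda+\gamma},\qquad
\delta_v=\min\{1,\delta e^{(\lambda+\gamma)v}\},\qquad U=\mu\star D .
$$

By (7), $|U(v)|\le Ke^{-\lambda v}$ and $|U(v+a)-U(v)|\le Kae^{-\lambda v}$. We show that

$$
|G(v)|\le Ke^{-\lambda v}\delta_v^{1/2},\qquad |U(v)|\le Ke^{-\lambda v}\delta_v^{\beta}. \tag{10}
$$

The first bound follows from (7) and (8). The second needs proof only for $v<v_*$.

Let $\omega$ be a smooth probability density with compact support in $(0,1)$. Put $N=\lfloor d\rfloor+1$, and let $\omega_d$ be the convolution of $\omega^{(N)}$ with $a^{N-d-1}/\Gamma(N-d)$. Its Laplace transform is $z^d\mathcal L_\omega(z)$. It is bounded on $[0,2]$, and $N$ integrations by parts show that it is $O(a^{-d-1})$ for $a\ge2$. For $0<\epsilon\le1$, set

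$$
\psi(a)=e^{-ba}\epsilon^{-d-1}\omega_d(a/\epsilon),\qquad
\mathcal L_\psi(z)=(z+b)^d\mathcal L_\omega\{\epsilon(z+b)\}.
$$

Then $|\psi(a)|\le Ke^{-ba}(\epsilon+a)^{-d-1}$ and $|\int\psi|\le b^d$. By (C3), $\psi*H$ is the convolution of $\mu$ with $e^{-ba}\epsilon^{-1}\omega(a/\epsilon)$. Hence

$$
(\psi\star G)(v)=\int_0^1e^{-b\epsilon a}\omega(a)U(v+\epsilon a)\,da=U(v)+O(\epsilon e^{-\lambda v}). \tag{11}
$$

Since $b>\max\{0,(\gamma-\lambda)/2\}$, the two bounds in (8) give

$$
|G(v+a)-G(v)|\le Ke^{-\lambda v}\sqrt{\delta_va}\;e^{ba}\qquad\text{for all }a\ge0\text{ and }v<v_* .
$$

Therefore, using $d>1/2$,

$$
|(\psi\star G)(v)|\le b^d|G(v)|+Ke^{-\lambda v}\sqrt{\delta_v}\int_0^\infty\frac{\sqrt a\,da}{(\epsilon+a)^{d+1}}
\le Ke^{-\lambda v}\sqrt{\delta_v}\;\epsilon^{1/2-d}.
$$

Combining this with (11) and taking $\epsilon=\delta_v^\beta$ proves (10).

**Account for the zeros.** We apply Lemma A.3, with $s'$ slightly below the following value of $s<\lambda$.

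- In the first case of (5), take $s=\lambda-\beta(\lambda+\gamma)$, which exceeds $\max(\sigma,s_0)$. Then $\Pi=0$.
- In the second case, take $s<\sigma$ so close to $\sigma$ that all zeros with real part above $s'$ have real part $\sigma$. Then $|\Pi(a)|\le K(1+a)^{q-1}e^{\sigma a}$.
- In the third case, take $s=\sigma+\varepsilon(\lambda+\gamma)$. Then $\Pi=0$.

In each case $\Pi$ and $W$ belong to $\mathcal M_\lambda$, so

$$
D=\Pi\star G+W\star U. \tag{12}
$$

Let $t\le\tau_{\rm C}$. Since $W\in\mathcal M_s$, the second bound in (10) gives

$$
|(W\star U)(t)|\le K\sup_{a\ge0}e^{-(\lambda-s)a}\delta_a^\beta
=K\max\{\delta^\beta,\ \delta^{(\lambda-s)/(\lambda+\gamma)}\}\le Kr .
$$

The equality holds because the function under the supremum is log-linear on $[0,v_*]$ and decreasing afterwards.

In the second case we also have

$$
|(\Pi\star G)(t)|\le K\int_0^\infty(1+a)^{q-1}e^{-(\lambda-\sigma)a}\delta_a^{1/2}\,da .
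$$

The factor $e^{-(\lambda-\sigma)a}\delta_a^{1/2}$ equals $\delta^\kappa$ at $a=v_*$. It decays to the right of $v_*$ at rate $\lambda-\sigma>0$. It decays to the left at rate $(\lambda+\gamma)(1/2-\kappa)$, which is positive because $\kappa\le\beta<1/2$. The integral is therefore at most $K\delta^\kappa(1+v_*)^{q-1}\le Kr$. With (12), this proves (9). □

### 4.3. Proof of Theorem 3.2(b) and (c)

Take $S_C(v)=e^{-\gamma v}$ and the laws $P_0,\dots,P_p$ of Lemma A.5. They belong to $\mathcal P$ by the choice of $L$. It suffices to find a smooth function $M$, vanishing at infinity, such that

$$
|M'|\le f,\qquad |\ell_S(M)|\ge c\underline r,\qquad \chi^2(P_k,P_0)\le\delta/4 . \tag{13}
$$

To see this, let $\mathcal E_k$ be the event that the rule retains $k$ and at most $\sqrt p$ other covariates. At most $\sqrt p+1$ of these events occur together, so $P_0^n(\mathcal E_k)\le2p^{-1/2}$ for some $k$. The Cauchy–Schwarz inequality gives

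$$
P_k^n(\mathcal E_k)\le\big\{(1+\delta/4)^nP_0^n(\mathcal E_k)\big\}^{1/2}\le2p^{-1/8}. \tag{14}
$$

Under $P_k$ we have $|\rho_k|\ge c\underline r$ and all other covariates are null, so success requires $\mathcal E_k$.

If a zero has real part at least $\lambda$, the function used in Section 4.1 satisfies (13) with $\chi^2=0$. In the other two cases, $c_0$ denotes a small constant and $G=H\star M$.

**A local effect.** Take $S(t)=e^{-\lambda t}$. Let $\phi$ be the $\lceil d\rceil$-th derivative of a smooth function with compact support in $(-1,1)$, chosen so that $\phi(0)=1$. With $\epsilon=\delta^\beta$, put

$$
M(t)=c_0\,\epsilon\,\phi\{(t-\tau_{\rm C})/\epsilon\}.
$$

Then $|M'|\le f$, and (3) gives $\ell_S(M)=-c_0S(\tau_{\rm C})\epsilon+O(\epsilon^2)$.

The function $G$ is defined on the whole line and vanishes beyond $\tau_{\rm C}+1$. Since $s_0\le0$, condition (C3) gives $|\mathcal L_H(iy)|\le K|y|^{-d}$. Write $\mathcal F\phi$ for the Fourier transform of $\phi$. It decreases rapidly at infinity and is $O(|y|^{\lceil d\rceil})$ at the origin. By Lemma A.5(iii) and Plancherel's theorem,

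$$
\chi^2(P_k,P_0)\le Kc_0^2\,\epsilon^4\int(1+y^2)|y|^{-2d}|\mathcal F\phi(\epsilon y)|^2dy\le Kc_0^2\,\epsilon^{2d+1}=Kc_0^2\,\delta .
$$

This proves (13) for $\underline r=\delta^\beta$.

**An oscillating effect.** Let $z$ be a zero of multiplicity $j$ with real part $x\in(s_0,\lambda)$. Take $S$ and $\zeta$ from Lemma A.5(i). Let $\xi$ be a smooth function equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$
M_\infty(t)=c_0e^{-(\lambda-x)v_*}(v_*-t)^{j-1}\operatorname{Re}(\zeta e^{-zt}),\qquad
M(t)=M_\infty(t)\,\xi(t-v_*).
$$

For $t\le v_*+1$,

$$
|M'(t)|\le Kc_0(1+|v_*-t|)^{j-1}e^{-(\lambda-x)(v_*-t)}e^{-\lambda t}\le Kc_0e^{-\lambda t}.
$$

So $|M'|\le f$ for small $c_0$. Expanding $(v_*-t)^{j-1}$ on $[\tau_{\rm A},\tau_{\rm C}]$ gives

$$
\ell_S(M)=c_0e^{-(\lambda-x)v_*}v_*^{j-1}\{1+o(1)\}\asymp\delta^{(\lambda-x)/(\lambda+\gamma)}\log^{j-1}(1/\delta).
$$

Since $\int a^le^{-za}H(da)=0$ for $0\le l<j$, we have $H\star M_\infty=0$. Hence $G=H\star(M-M_\infty)$. The function $M-M_\infty$ vanishes on $[0,v_*]$. As $x>s_0$, both it and its derivative are bounded by $Kc_0e^{-\lambda v_*}e^{-s_0(t-v_*)}$. Since $H\in\mathcal M_{s_0}$,

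$$
|G(v)|+|G'(v)|\le Kc_0e^{-\lambda v_*}e^{s_0(v_*-v)} .
$$

Also $G(v)=0$ for $v\ge v_*+1$. Lemma A.5(iii) and the inequality $2s_0<\lambda-\gamma$ now give

$$
\chi^2(P_k,P_0)\le Kc_0^2e^{-(\lambda+\gamma)v_*}\int_{-1}^\infty e^{(2s_0-\lambda+\gamma)y}\,dy\le Kc_0^2\,\delta .
$$

This proves (13) and completes part (b).

For part (c), combine (a) with (b), using zeros whose real parts tend to $\sigma$. When $\sigma\ge\lambda$, use the upper bound $r^*\le2$, which holds because $|\rho_k|\le2$. □

### 4.4. Proof of Theorem 3.3

An estimator with maximal error below $u/2$ gives a rule that succeeds at level $u$, namely $\{k:|\widehat\rho_k|\ge u/2\}$. So the lower bound follows from Theorem 3.2(b).

For the upper bound, put $X_{(0)}=1$ and $M_0=S$. With probability at least $1-1/p$,

$$
\Big|\frac1n\sum_{i\in B}X_{i,(k)}-E(X_{(k)}\mathbb I_B)\Big|\le K\big\{\sqrt{\delta P(B)}+\delta\big\}
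\quad\text{for all }0\le k\le p,\ B\in\mathcal B. \tag{15}
$$

Indeed, quantile grids provide $O(n^2)$ events such that each $B$ lies between two of them, $B^-\subset B\subset B^+$, with $P(B^+\setminus B^-)\le2/n$. Bernstein's inequality for $X_{(k)}\mathbb I_{B^-}$ and $\mathbb I_{B^+\setminus B^-}$, with a union bound, gives (15) with an absolute constant.

Choose any law $P^\circ\in\mathcal P$ that satisfies (15), or a fixed law if none does. Use its survivor function and its signals as the estimators. If the true law satisfies (15), then

$$
|E(X_{(k)}\mathbb I_B)-E^\circ(X_{(k)}\mathbb I_B)|\le K\sqrt{\delta\,(P+P^\circ)(B)}. \tag{16}
$$

The additive term $\delta$ has been absorbed, because the left side is also at most $(P+P^\circ)(B)$.

**Compare the censoring distributions.** Let $Q(v)=P(V\ge v)=S_R(v)S_C(v)$ and $F(du)=P(\Delta=1,V\in du)$. Let $J$ be the interval on which $Q+Q^\circ\ge K_2\delta$, for a large constant $K_2$. On $J$, (16) gives $Q\asymp Q^\circ$ and $|Q^\circ/Q-1|\le K\sqrt{\delta/Q}$. Since $-\log S_R(v)=\int_0^vQ^{-1}dF$, for $v\in J$ we have

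$$
\Big|\log\frac{S_R^\circ(v)}{S_R(v)}\Big|
\le\Big|\int_0^v\frac{d(F-F^\circ)}{Q}\Big|+K\sqrt\delta\int_0^v\frac{dF^\circ}{(Q^\circ)^{3/2}}
\le K\sqrt{\delta/Q(v)} .
$$

The first integral is bounded by (16) and Lemma A.4 with $w=Q$, because $(P+P^\circ)\{V\le v,\ Q(V)<1/y\}\le K/y$. The second is bounded using $dF^\circ=S_C^\circ f_R^\circ\,du$ and the monotonicity of $S_C^\circ$. As $S_C=Q/S_R$, it follows that

$$
|S_C^\circ/S_C-1|\le K\sqrt{\delta/Q^\circ}\le K\quad\text{on }J. \tag{17}
$$

**Verify (8).** Fix $k\ge0$, and let $D=M_k/\alpha-M_k^\circ/\alpha^\circ$ and $G=H\star D$. Then (7) holds. Let $g$ and $g^\circ$ be the densities of $E\{X_{(k)}\mathbb I(R\in\cdot)\}$ under the two laws, so that $-G'=g-g^\circ$. For an interval $I\subset[v,v+1]\cap J$,

$$
\int_I(g-g^\circ)=\int_I\frac{S_Cg-S_C^\circ g^\circ}{S_C}+\int_I\Big(\frac{S_C^\circ}{S_C}-1\Big)g^\circ .
$$

The first term has modulus at most $K\sqrt{\delta|I|}\,e^{(\gamma-\lambda)v/2}$. This follows from (16), (17) and Lemma A.4, exactly as in Section 4.2. By (17), the second has modulus at most

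$$
K\sqrt{\delta e^{\gamma v}}\int_I\frac{f_R^\circ}{\sqrt{S_R^\circ}}
\le K\sqrt{\delta e^{\gamma v}P^\circ(R\in I)}\le K\sqrt{\delta|I|}\,e^{(\gamma-\lambda)v/2}.
$$

For an interval $I\subset[v,v+1]\setminus J$, the quantity $(P+P^\circ)(R\in I)$ is at most both $K\delta e^{\gamma v}$ and $K|I|e^{-\lambda v}$. It is therefore at most their geometric mean. This proves the second bound in (8).

For $v\in J$, (16) with $B=\{V\ge v\}$ and (17) give

$$
|G(v)|\le K\frac{\sqrt{\delta Q(v)}}{S_C(v)}+KS_R^\circ(v)\sqrt{\delta/Q^\circ(v)}\le K\sqrt\delta\,e^{(\gamma-\lambda)v/2}.
$$

For $v\notin J$, the same bound follows from $|G(v)|\le K\min(\delta e^{\gamma v},e^{-\lambda v})$.

**Derive the result.** By (9), $\sup_{t\le\tau_{\rm C}}|M_k/\alpha-M_k^\circ/\alpha^\circ|\le Kr$ for all $k\ge0$. Taking $k=0$ and $t=0$ gives $|1/\alpha-1/\alpha^\circ|\le Kr$. Hence $S-S^\circ$ and every $M_k-M_k^\circ$ are bounded by $Kr$ on $[0,\tau_{\rm C}]$.

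The form $\ell_S(M)$ is bilinear and antisymmetric in $(S,M)$, and $S$ and $M_k^\circ$ have supremum and total variation at most one. So (3) gives $|\ell_S(M_k)-\ell_{S^\circ}(M_k^\circ)|\le Kr$. By (2) and (C1), $|\rho_k-\rho_k^\circ|\le Kr$. □

### 4.5. Proof of Theorem 3.4

(a) The function $\mathcal L_H$ is entire and of exponential type. If it had no zero, Hadamard's theorem would make it an exponential, and $H$ would be a point mass. So let $z$ be a zero.

Use Lemma A.5 with $M(t)=c_0\operatorname{Re}(\zeta e^{-zt})\,\xi(t-t_1)$, where $\xi$ is the cutoff of Section 4.3 and $t_1=\tau_{\rm C}+\eta+\operatorname{ess\,sup}C$. Then $\ell_S(M)=c_0$, while $H\star M$ vanishes on $[0,t_1-\eta]$. By (18), $E(X_{(1)}\mid V,\Delta)=0$ under $P_1$, which proves the claim.

(b) The first step of Section 4.2 applies, so it is enough to bound $\rho_k$ under (6). We may assume that $m_k$ is nonincreasing. Put $v_1=\max(\eta,\tau_{\rm C})$. Since $A\le v_1$,

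$$
e_k=E\{m_k(A)\}\ge m_k(v_1)+L^{-1}\{m_k(\tau_{\rm A})-m_k(v_1)\}.
$$

On the other hand,

$$
E(X_{(k)}\mid V>v_1)=E\{m_k(A+v_1)\mid R>v_1\}\le m_k(v_1).
$$

Thus $|\nu_k(\{V>v_1\})|\ge L^{-2}\{m_k(\tau_{\rm A})-m_k(\tau_{\rm C})\}$. Since $M_k=Sm_k$,

$$
0\le\ell_S(M_k)=-\int_{\tau_{\rm A}}^{\tau_{\rm C}}S^2\,dm_k\le m_k(\tau_{\rm A})-m_k(\tau_{\rm C}).
$$

Now (2), (6) and (C1) give $|\rho_k|\le2K_0L^4\sqrt\delta$.

For optimality, keep the law of $(\widetilde A,\widetilde T)$ and of $C$. Let $\widetilde X_{(k)}=\pm1$ have conditional mean $\sqrt\delta\,S(\widetilde T)/2$, and let the other covariates be independent fair signs. Then $m_k=\sqrt\delta\,S/4$ is monotone and $\rho_k\ge c\sqrt\delta$. Even with $(A,T)$ observed, the chi-squared divergence from the law with all signs fair is at most $\delta/4$. So (14) applies. □

## 5. Examples

**Exponential, gamma and uniform truncation.** The simulations of Chen (2024) use exponential and uniform truncation times. These behave differently once onset dates are lost.

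A gamma distribution with shape $d>1/2$ has no zeros. For $\gamma\le\lambda$ its threshold is $r^*\asymp\delta^{1/(2d+1)}$, which is $\delta^{1/3}$ in the exponential case.

The uniform distribution on $[0,\eta]$ has zeros at $2\pi il/\eta$ for nonzero integers $l$, so $\sigma=0$. Its exponent is $\min\{1/3,\ \lambda/(\lambda+\gamma)\}$, which deteriorates once $\gamma>2\lambda$.

**Falling incidence.** With a common recruitment date, $h(a)$ is proportional to the incidence $a$ time units before recruitment. Suppose that incidence never fell faster than at exponential rate $\theta\ge0$, so that $h(a)e^{-\theta a}$ is nonincreasing, and that $h(0+)<\infty$. Then $h(a)=h(0+)e^{\theta a}P(Z>a)$ for a positive random variable $Z$. The Eneström–Kakeya argument gives

$$
(z-\theta)\mathcal L_H(z)=h(0+)\big\{1-Ee^{-(z-\theta)Z}\big\}\neq0\qquad\text{for }\operatorname{Re}z>\theta .
$$

By Theorem 3.1, the active set is preserved whenever $\theta<\lambda$. If (C3) holds with $d=1$, then $r^*\asymp\delta^{1/3}$ whenever $\theta<(2\lambda-\gamma)/3$. Neither boundary can be raised, since a constant $Z$ produces zeros with real part $\theta$.

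**Pooling two cohorts.** Let $H$ mix the unit-rate gamma distributions of shapes $1$ and $4$, with weights $1/65$ and $64/65$. Then

$$
\mathcal L_H(z)=\frac{(1+z)^3+64}{65(1+z)^4},
$$

which has simple zeros at $1\pm2\sqrt3\,i$. For $\gamma=0$, Theorem 3.2 gives

$$
r^*\asymp\begin{cases}1,&\lambda\le1,\\ \delta^{1-1/\lambda},&1<\lambda\le3/2,\\ \delta^{1/3},&\lambda>3/2.\end{cases}
$$

Each component alone permits screening at a polynomial rate for every $\lambda$. In the mixture, let $\widetilde T$ be standard exponential and let $\widetilde X_{(1)}=\pm1$ have conditional mean $\cos(2\sqrt3\,\widetilde T)$. This covariate depends strongly on the lifetime, but in the recruited cohort it is exactly independent of $R$.

## 6. Discussion

Under independent truncation and censoring, finding informative covariates often requires neither onset dates nor a correction for biased sampling. Under the conditions of Theorem 3.4(b), missing onset dates cost nothing in rate for monotone effects. For general effects and regular $H$, the cost is determined by the order of $H$ at the origin, the two tail rates, and the rightmost zero of $\mathcal L_H$. The effects that attain the second exponent oscillate in time.

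The results have several limits. Assumption (A1) is essential, since a covariate associated with the onset date can be associated with $R$ without affecting the lifetime. This is the onset confounding of Brookmeyer and Gail (1987). Theorem 3.1 concerns joint dependence, but the rates concern the marginal signal $\rho_k$, and their constants in Theorems 3.2 and 3.3 depend on $H$. When $\kappa\le\beta$ and the leading zeros are not isolated, we have determined the exponent but not the exact order. Finally, the estimator in Theorem 3.3 establishes a rate and is not proposed as a practical algorithm.

## Appendix. Technical lemmas

The first two lemmas are known results.

**Lemma A.1** (Nyman, 1950; see Dales, 2000, Section 4.7). *Let $w\in L^1(0,\infty)$ have $0$ in its support, and suppose that $\mathcal L_w(z)\neq0$ for $\operatorname{Re}z\ge0$. If $\phi\in L^\infty(0,\infty)$ and $(w\star\phi)(v)=0$ for all $v\ge0$, then $\phi=0$ almost everywhere.*

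**Lemma A.2** (Wiener–Pitt theorem on the half-line; see Hille and Phillips, 1957, Section 4.18, and Gripenberg et al., 1990, Chapter 4). *If $\nu\in\mathcal M_s$ has no singular continuous part and $\inf_{\operatorname{Re}z\ge s}|\mathcal L_\nu(z)|>0$, then $\nu$ has a convolution inverse in $\mathcal M_s$.*

The next lemma is a version of the usual decomposition of a Volterra resolvent (Gripenberg et al., 1990, Chapter 7). We prove the form needed here.

**Lemma A.3.** *Assume (C3), and let $s_0<s'<s$. Suppose that $\mathcal L_H$ has finitely many zeros $z_l$ in $\operatorname{Re}z>s'$, possibly none, with multiplicities $q_l$. Then there are $W\in\mathcal M_s$ and $\Pi(a)=\sum_l\Pi_l(a)e^{z_la}$, with each $\Pi_l$ a polynomial of degree less than $q_l$, such that $\Pi*H+W*\mu$ is the unit mass at $0$.*

*Proof.* We use the following division property. If $\nu\in\mathcal M_{s'}$ and $\mathcal L_\nu(z_l)=0$, then $\mathcal L_\nu(z)/(z-z_l)$ is the transform of the function

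$$
a\mapsto-\int_{(a,\infty)}e^{z_l(a-u)}\nu(du).
$$

This function lies in $\mathcal M_{s'}$, because $\operatorname{Re}z_l>s'$. Both facts follow from Fubini's theorem.

Let $\Theta(z)=\prod_l\{(z-z_l)/(z+b)\}^{q_l}$. Repeated division shows that $\mathcal L_\mu/\Theta=\mathcal L_{\mu_1}$, where $\mu_1\in\mathcal M_{s'}$ and $\mu_1-\mu$ is absolutely continuous. The function $\mathcal L_{\mu_1}$ is bounded and has no zero in $\operatorname{Re}z>s'$. It tends to $\mu(\{0\})\ne0$ as $\operatorname{Re}z\to\infty$, uniformly in $\operatorname{Im}z$.

It is also bounded away from zero on $\operatorname{Re}z\ge s$. Otherwise $\mathcal L_{\mu_1}(x_j+iy_j)\to0$ along a sequence with $x_j\to x\in[s,\infty)$. By Montel's theorem, a subsequence of $\mathcal L_{\mu_1}(\cdot+iy_j)$ converges locally uniformly on $\operatorname{Re}z>s'$. The limit vanishes at $x$ but not identically, which contradicts Hurwitz's theorem. By Lemma A.2, $\mu_1$ is invertible in $\mathcal M_s$.

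Choose $\Pi$ so that the rational function $\mathcal L_\Pi$ is the sum of the principal parts of $1/\mathcal L_H$ at the $z_l$. By division, $1-\mathcal L_\Pi\mathcal L_H$ is the transform of an element of $\mathcal M_{s'}$. It equals $\mathcal L_H(1/\mathcal L_H-\mathcal L_\Pi)$, so it vanishes to order at least $q_l$ at each $z_l$. It may therefore be divided by $\Theta$ within $\mathcal M_{s'}$. Hence

$$
\frac{1-\mathcal L_\Pi\mathcal L_H}{\mathcal L_\mu}=\frac{1-\mathcal L_\Pi\mathcal L_H}{\Theta}\cdot\frac1{\mathcal L_{\mu_1}}
$$

is the transform of some $W\in\mathcal M_s$. Uniqueness of Laplace transforms completes the proof. □

**Lemma A.4.** *Let $\Gamma$ be a finite signed measure on an interval $I$, and let $w\ge w_0>0$ be nonincreasing on $I$. If $|\Gamma(\{u\in I:w(u)<1/y\})|\le\sqrt{\vartheta/y}$ for all $y>0$, then $|\int_Iw^{-1}d\Gamma|\le2\sqrt{\vartheta/w_0}$.*

*Proof.* Integrate the identity $1/w(u)=\int_0^{1/w_0}\mathbb I\{w(u)<1/y\}\,dy$ with respect to $\Gamma$. □

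The last lemma constructs the populations used in the negative results.

**Lemma A.5.** *Fix $\lambda>0$ and any $H$.*

*(i) For each complex $z\ne0$, there are a smooth survivor function $S$ and a complex number $\zeta$ with $\zeta\,\ell_S(e^{-z\,\cdot})=1$. They can be chosen so that $S(t)=e^{-\lambda t}$ outside $(\tau_{\rm A},\tau_{\rm C})$ and the density satisfies $\lambda e^{-\lambda t}/2\le f(t)\le2\lambda e^{-\lambda t}$.*

*(ii) Let $\widetilde T$ have a density $f$ within these bounds, and let $M$ be real and smooth with $M(\infty)=0$ and $|M'|\le f$. Under $P_0$, let the covariates be independent fair signs, independent of $\widetilde T$. Under $P_k$, change only the $k$th, giving it conditional mean $-M'(\widetilde T)/f(\widetilde T)$. Then $M_k=M$ under $P_k$ and, with $G=H\star M$,*

$$
E(X_{(k)}\mid V=v,\Delta=1)=-\frac{G'(v)}{(H\star f)(v)},\qquad
E(X_{(k)}\mid V=v,\Delta=0)=\frac{G(v)}{(H\star S)(v)}. \tag{18}
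$$

*(iii) If also $S_C(v)=e^{-\gamma v}$, the chi-squared divergence for one observation $(V,\Delta,\mathbf X)$ satisfies*

$$
\chi^2(P_k,P_0)\le K\int_0^\infty e^{(\lambda-\gamma)v}\{G(v)^2+G'(v)^2\}\,dv .
$$

*Proof.* (i) Start with $S(t)=e^{-\lambda t}$. Adding a smooth function $\phi$ with compact support in $(\tau_{\rm A},\tau_{\rm C})$ changes $\ell_S(e^{-z\,\cdot})$ by $2z\int\phi(t)e^{-zt}dt$. This is nonzero for a sufficiently narrow nonnegative bump. So an arbitrarily small perturbation, if one is needed, makes $\ell_S(e^{-z\,\cdot})$ nonzero. Let $\zeta$ be its reciprocal.

(ii) We have $M_k(t)=-\int_t^\infty M'=M(t)$. Then (18) follows from (1) and (A2).

(iii) The law of $(V,\Delta)$ is the same under $P_0$ and $P_k$. The likelihood ratio is $1+X_{(k)}u(V,\Delta)$, where $u$ is the conditional mean in (18). So $\chi^2=E\{u(V,\Delta)^2\}$. Both denominators in (18) are of exact order $e^{-\lambda v}$, and both subdensities of $V$ are at most $Ke^{-(\lambda+\gamma)v}$. The bound follows. □
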